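\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Lm}{\mathcal{L}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE A Rademacher Theorem on the Normal Bundle\\[1mm]
for Calm Maps with Prox-Regular Values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Daniilidis and Quincampoix extended Rademacher's theorem to isotropically Lipschitz set-valued maps whose values are strictly convex bodies. We extend it to calm maps $F:\R^d\rightrightarrows\R^\ell$ with closed prox-regular values, and we obtain a smaller exceptional set. For almost every $x$, the graphical derivative is a convex process at almost every point of the normal bundle of $F(x)$. This covers the nearest points of almost every point of $\R^\ell$ and, for values of positive reach, all curvature measures, including their singular parts. The result applies to Lipschitz families of $C^{1,1}$ plane curves, and it fails for curves whose slope has any prescribed modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ as $s\to0$.

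\medskip

\noindent\textbf{Keywords}: Set-valued map, graphical derivative, calmness, prox-regular set, curvature measure.

\noindent\textbf{AMS Classification}: \textit{Primary}: 26E25, 28A15; \textit{Secondary}: 49J53, 52A20.

\section{Introduction}

By Rademacher's theorem, the graph of a Lipschitz function has a tangent plane above almost every point. Daniilidis and Quincampoix \cite{DQ} proposed a counterpart for set-valued maps $F:\R^d\rightrightarrows\R^\ell$. They call $F$ \emph{differentiable} at a point $(x,y)$ of its graph when the graphical derivative $DF(x,y)$ is a convex process, that is, when the tangent cone to the graph is convex. Their main result \cite[Theorem 5.5]{DQ} has two assumptions. The values of $F$ are strictly convex compact sets with nonempty interior, and $F$ is locally \emph{isotropically Lipschitz}: the maximizer $Y(x,p)$ of $\langle p,\cdot\rangle$ over $F(x)$ is locally Lipschitz in $x$, uniformly in $p$. The conclusion is that for \emph{a.e.} $x$, the graph of $DF(x,y)$ is a half-space for \emph{a.e.} $y\in\partial F(x)$ with respect to surface measure. Whether isotropy is needed is left open there.

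We study the more precise property
\begin{equation}\label{split}
DF(x,y)(u)=Au+T_{F(x)}(y)\qquad\text{for all }u\in\R^d,
\end{equation}
where $A:\R^d\to\R^\ell$ is some linear map and $T_{F(x)}(y)$ is the tangent cone to the value. For surface measure, \eqref{split} requires neither isotropy nor convexity. As we explain in Proposition~\ref{roger}, this follows from the classical theory of contingents of Kolmogorov, Verchenko and Roger (see \cite{Roger}, \cite[Chapter IX]{Saks}).

Surface measure may, however, miss the points that optimization selects. Suppose that an arc of the boundary of a planar convex body is the graph of a primitive of a continuous, strictly increasing, singular function. This arc is strictly convex and has no corners. Yet for almost every direction $p$ normal to it, the maximizer of $\langle p,\cdot\rangle$ lies in a fixed set of length zero. A measure that accounts for such points, as well as for surface area, edges and vertices, is the $\ell$-dimensional Hausdorff measure on the \emph{normal bundle}
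\[
\{(y,p):\ y\in F(x),\ p\in N_{F(x)}(y)\},
\]
where $N_{F(x)}(y)$ is the proximal normal cone.

Our main result (Theorem~\ref{main}) concerns this measure. Let $F$ be any map with closed values. For \emph{a.e.} $x$, formula \eqref{split} holds and $F$ is differentiable at $(x,y)$ for almost every $(y,p)$ in the normal bundle such that $F$ is calm at $(x,y)$ and $F(x)$ is prox-regular at $y$. Calmness is a pointwise, one-sided Lipschitz condition. Prox-regularity allows nonconvex sets of any dimension. No uniformity in $x$ is required of either.

In contrast with the case of surface measure, a second-order hypothesis on the values is now needed. For any modulus $\omega$ with $\omega(s)/s\to\infty$ as $s\to0$, we construct a Lipschitz family of $C^{1,\omega}$ plane curves which is differentiable at \emph{no} point having a nonzero proximal normal (Proposition~\ref{sharp}).

Other notions of derivative have been studied in related settings. Almgren's finite-valued Lipschitz functions satisfy a Rademacher theorem \cite[Theorem 1.13]{DS}. Khmaladze and Weil \cite{KW} use normal bundles to define a measure-theoretic derivative of a family of sets. We know of no published result that gives differentiability with respect to the singular parts of curvature measures.

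The paper proceeds as follows. Section~\ref{s2} contains the definitions. Section~\ref{s3} treats Hausdorff measures on the values and gives two counterexamples. Section~\ref{s4} contains the core of the proof, a differentiation result for Lipschitz families of convex functions (Proposition~\ref{epi}). The main theorem and its consequences are established in Section~\ref{s5}.

\section{Preliminaries}\label{s2}

We write $\B$ for the closed unit ball, $B(c,r)$ for an open ball, $\Lm_\ell$ for Lebesgue measure and $\Hm^k$ for $k$-dimensional Hausdorff measure. Convergence of sets is in the Painlev\'e--Kuratowski sense. The polar of a cone $N$ is $N^\circ:=\{v:\langle p,v\rangle\le0\ \text{for all }p\in N\}$. The Lebesgue density theorem, applied to the closure of an arbitrary set $X\subset\R^d$, gives
\begin{equation}\label{dens}
\dist(x+\xi,X)=o(|\xi|)\quad\text{as }\xi\to0,\qquad\text{for \emph{a.e.} }x\in X.
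\end{equation}

The \emph{tangent cone} $T_K(y)$ to a set $K$ at $y\in K$ consists of the limits of sequences $(v_n)$ such that $y+t_nv_n\in K$ for some $t_n\to0^+$. The \emph{proximal normal cone} $N_K(y)$ consists of the vectors $p$ such that, for some $C\geq0$,
\[
\langle p,y'-y\rangle\le C|y'-y|^2\qquad\text{for all }y'\in K.
\]
If $y$ is a nearest point of $z$ in $K$, then $z-y\in N_K(y)$.

\begin{definition}[prox-regular set]
A closed set $K$ is \emph{prox-regular} at $\bar y\in K$ if there are $\rho,\delta>0$ such that
\[
\langle p,y'-y\rangle\le\rho\,|p|\,|y'-y|^2\qquad\text{for all }y,y'\in K\cap B(\bar y,\delta),\ p\in N_K(y).
\]
\end{definition}

\noindent In this case $T_K(\bar y)=N_K(\bar y)^\circ$ is convex (see \cite{PRT}, \cite{RW}). Closed convex sets, closed $C^{1,1}$ submanifolds and, more generally, sets of positive reach \cite{Fed} are prox-regular at each of their points.

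For $F:\R^d\rightrightarrows\R^\ell$ and $(x,y)\in\gph F$, the \emph{graphical derivative} $DF(x,y)$ is the set-valued map with graph $T_{\gph F}(x,y)$. We do not require $\gph F$ to be closed.

\begin{definition}[differentiability, splitting, calmness]
At a point $(x,y)$ of its graph, we say that $F$
\begin{itemize}
\item is \emph{differentiable} \cite{DQ} if $T_{\gph F}(x,y)$ is convex;
\item \emph{splits} if \eqref{split} holds for some linear map $A$;
\item is \emph{proto-differentiable} \cite{Roc} if $t^{-1}(\gph F-(x,y))$ converges as $t\to0^+$;
\item is \emph{calm} if there are $L,\delta>0$ such that
\[
F(x')\cap B(y,\delta)\subset F(x)+L|x'-x|\,\B\qquad\text{whenever }|x'-x|<\delta.
\]
\end{itemize}
\end{definition}

\noindent A map that is locally Lipschitz for the Hausdorff distance is calm at every point of its graph. Where $F$ splits, it is differentiable if and only if $T_{F(x)}(y)$ is convex. Finally, calmness at $(x,y)$ implies
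\begin{equation}\label{zero}
DF(x,y)(0)=T_{F(x)}(y).
\end{equation}
Indeed, if $y+t_nv_n\in F(x+t_nu_n)$ with $(u_n,v_n)\to(0,v)$, then for large $n$ we have $\dist(y+t_nv_n,F(x))\le Lt_n|u_n|=o(t_n)$.

\section{Set-valued maps with arbitrary closed values}\label{s3}

We begin with what first-order arguments can give. The next proposition is a fibrewise form of Roger's theorem on contingents \cite{Roger}. Its proof follows the classical lines and is included for completeness.

\begin{proposition}[Hausdorff measures on the values]\label{roger}
Let $F:\R^d\rightrightarrows\R^\ell$ have closed values and let $k\in\{0,\dots,\ell-1\}$. For a.e. $x$, the map $F$ splits at $(x,y)$ for $\Hm^k$-a.e. $y\in F(x)$ such that $F$ is calm at $(x,y)$ and
\begin{equation}\label{miss}
T_{F(x)}(y)\cap(-T_{F(x)}(y))\cap W=\{0\}\quad\text{for some subspace $W$ of dimension }\ell-k.
\end{equation}
Moreover, for a.e. $x$, the graph of $DF(x,y)$ is a half-space or a hyperplane for $\Hm^{\ell-1}$-a.e. $y\in F(x)$ such that $F$ is calm at $(x,y)$ and $T_{F(x)}(y)\ne\R^\ell$.
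\end{proposition}

\noindent\textbf{Proof.} Condition \eqref{miss} is open in $W$, so we may fix $W$ in a countable dense family. Put $G=\gph F$ and $\widetilde W=\{0\}\times W$. By \eqref{zero}, the points under consideration belong to
\[
\Sigma:=\{\zeta\in G:\ T_G(\zeta)\cap(-T_G(\zeta))\cap\widetilde W=\{0\}\}.
\]
Given $\zeta\in\Sigma$, choose a finite union $U$ of closed rational balls whose interior contains the unit vectors of $T_G(\zeta)$ and such that $U\cap(-U)\cap\widetilde W=\emptyset$. For some integer $j$, we have $(\zeta'-\zeta)/|\zeta'-\zeta|\in U$ whenever $\zeta'\in G$ and $0<|\zeta'-\zeta|<1/j$. If two points of $\Sigma$ have the same pair $(U,j)$ and are less than $1/j$ apart, the direction joining them lies in the compact set $U\cap(-U)$, which misses $\widetilde W$. Hence $\Sigma$ is covered by countably many graphs of Lipschitz maps $\R^d\times W^\perp\to W$.

Fix such a graph $\Gamma$. For each open rational ball $V$ and each $j$, let
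\[
E_{V,j}:=\{\zeta\in\Gamma:\ (\zeta+tV)\cap G=\emptyset\ \text{ for }0<t<1/j\}.
\]
By Rademacher's theorem and \eqref{dens}, the following holds for all $\zeta\in\Gamma\cap G$ except those above a null set $Z\subset\R^d\times W^\perp$. The graph $\Gamma$ has a tangent space $\Pi$ at $\zeta$, and whenever $\zeta\in E_{V,j}$ and $\tau\in\Pi$, the set $E_{V,j}$ contains points $\zeta+t\tau+o(t)$ for all small $t>0$.

If $v\notin T_G(\zeta)$, then $\zeta\in E_{V,j}$ for some $V\ni v$ and some $j$, and these points show that $v+\tau\notin T_G(\zeta)$. Thus $T_G(\zeta)+\Pi=T_G(\zeta)$. Since $\Pi$ contains the graph of a linear map $A:\R^d\to\R^\ell$, \eqref{zero} yields \eqref{split}. By Fubini's theorem, for \emph{a.e.} $x$ the $x$-section of $Z$ is null in $W^\perp$, so the corresponding points $y$ form an $\Hm^k$-null set.

For $k=\ell-1$, condition \eqref{miss} means that $T_{F(x)}(y)\neq\R^\ell$. Then $T_G(\zeta)$ is a closed cone, different from the whole space and invariant under the hyperplane $\Pi$. The last assertion follows. \hfill$\Box$

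\medskip

Exceptional points can occur in every value, even when the values are smooth and strictly convex.

\begin{example}\label{ex}
Let $\chi,\kappa:\R\to[0,1]$ be smooth and $1$-periodic, with disjoint supports, $\chi(1/2)=1$ and $\kappa=1$ on $[0,1/4]$. For $(x,\xi)\in\R^2$ set
\[
\theta_n=\nu_n^2x+\nu_n\xi,\qquad P_n=\prod_{j<n}\kappa(\theta_j),\qquad h=\sum_{n\ge1}\nu_n^{-2}P_n\,\chi(\theta_n).
\]
Here $\nu_1=2$, and $\nu_n\ge8\nu_{n-1}$ bounds the first and second derivatives of $P_n$. The terms of the sum have disjoint supports, and their derivatives $\partial_x,\partial_\xi,\partial_\xi^2$ are bounded by one constant $C$. So $F(x):=\{(\xi,\eta):\eta\ge C\xi^2-h(x,\xi)\}$ is Lipschitz, and its values are strictly convex with $C^{1,1}$ boundary.

Given $x$, nested intervals provide $\xi$ such that $\theta_n(x,\xi)\in[0,1/4]+\mathbb Z$ for all $n$. At this point $h=0$ and $P_n=1$. For each sign there is $t_n\in(0,\nu_n^{-2}]$ with $\chi(\theta_n(x\pm t_n,\xi))=1$, whence
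\[
h(x\pm t_n,\xi)\ge\nu_n^{-2}(1-\nu_n^{-1})\ge t_n/2.
\]
The tangent cone to $\gph F$ at $(x,\xi,C\xi^2)$ therefore contains $(\pm1,0,-1/2)$. It does not contain their sum $(0,0,-1)$, because $h$ is Lipschitz. So it is not convex.
\end{example}

With slightly less regularity, every point that has a nonzero proximal normal can be exceptional. In the next statement one may take, for instance, $\omega(s)=s^\alpha$ with $0<\alpha<1$.

\begin{proposition}[failure below $C^{1,1}$]\label{sharp}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\to0^+$. There is a Lipschitz function $g:\R^2\to\R$, of class $C^1$ in its second variable, such that
\[
|\partial_\xi g(x,\xi)-\partial_\xi g(x,\xi')|\le\omega(|\xi-\xi'|)\qquad\text{for all }x,\xi,\xi',
\]
and such that the Lipschitz map $F(x):=\gph g(x,\cdot)\subset\R^2$ is not differentiable at any $(x,y)$ with $N_{F(x)}(y)\ne\{0\}$. In particular, for every $x$, it fails to be differentiable at every nearest point of every $z\notin F(x)$.
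\end{proposition}

\noindent\textbf{Proof.} \emph{Step 1: construction.} Start with $g_0=0$, $P_1=1$ and $\mu_0=1$. Suppose that $g_{n-1}$ and $P_n$ are smooth with bounded derivatives of all orders. Let $C_n\ge1$ bound their first and second derivatives and put $k_n=8^nC_n$. For a large number $\nu_n\ge C_n$, define
\[
\mu_n=\frac{\nu_n^2}{k_n},\qquad\theta_n=\mu_nx+\nu_n\xi,\qquad\gamma_n=\frac{P_n\cos\theta_n}{\mu_n},\qquad g_n=g_{n-1}+\gamma_n,
\]
\[
P_{n+1}=P_n\Big(1-\tfrac14\sqrt{\sin^2\theta_n+4^{-n}}\Big).
\]
Then $2^{-n}\le P_n\le1$, $|\partial_\xi\gamma_n|\le2k_n/\nu_n$ and $|\partial_\xi^2\gamma_n|\le4k_n$. We take $\nu_n$ so large that
\[
\mu_n\ge2^nC_n,\qquad\frac1{\mu_n}+\frac{2k_n}{\nu_n}\le\frac{8^{-n}}{\mu_{n-1}},\qquad\omega(s)\ge2^{n+2}k_ns\quad\text{for }0\le s\le\frac1{\nu_n}.
\]
The series $g=\sum\gamma_n$ and $\sum\partial_\xi\gamma_n$ converge uniformly, and
\begin{equation}\label{tail}
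|g-g_n|+|\partial_\xi(g-g_n)|\le8^{-n}/\mu_n\qquad(n\ge0).
\end{equation}
The function $\partial_\xi\gamma_n(x,\cdot)$ has modulus of continuity $4k_n\min\{s,1/\nu_n\}\le2^{-n}\omega(s)$, so $\partial_\xi g(x,\cdot)$ has modulus $\omega$. Moreover,
\[
|\partial_x\gamma_n|\le P_n|\sin\theta_n|+2^{-n}\le4(P_n-P_{n+1})+2^{-n}.
\]
Thus $|\partial_xg_n|\le5$ for all $n$, and $g$ is Lipschitz.

\smallskip
\emph{Step 2: points with a proximal normal.} Suppose that $F(x)$ has a nonzero proximal normal at $y=(\xi,g(x,\xi))$. This normal is orthogonal to the tangent line. Hence, for some $c\ne0$,
\begin{equation}\label{oneside}
c\,R(s)\le s^2\quad\text{for all }s,\qquad R(s):=g(x,\xi+s)-g(x,\xi)-s\,\partial_\xi g(x,\xi).
\end{equation}
From now on $P_n$ and $\theta_n$ are evaluated at $(x,\xi)$. Take $s=\pm2\pi/\nu_n$, so that $C_n\mu_ns^2=4\pi^28^{-n}$. By Taylor's formula and \eqref{tail}, both $g_{n-1}$ and $g-g_n$ contribute $O(8^{-n})$ to $\mu_nR(s)$. Since $\nu_ns$ is a period of the cosine, $\gamma_n$ contributes $\pm2\pi P_n\sin\theta_n+O(C_ns^2)$. Therefore
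\[
\mu_nR(\pm2\pi/\nu_n)=\pm2\pi P_n\sin\theta_n+O(8^{-n}).
\]
Using \eqref{oneside} with both signs, we obtain $P_n|\sin\theta_n|=O(8^{-n})$, so $|\sin\theta_n|=O(4^{-n})$. It follows that $|\cos\theta_n|\to1$ and that $P_n$ converges to some $P_\infty>0$.

\smallskip
\emph{Step 3: nondifferentiability.} Put $q(t)=(g(x+t,\xi)-g(x,\xi))/t$. For $j=1,2$, the bound $C_n/\mu_n\le2^{-n}$ and \eqref{tail} give
\[
q(j\pi/\mu_n)=\partial_xg_{n-1}(x,\xi)+\frac{(-1)^j-1}{j\pi}\,P_n\cos\theta_n+O(2^{-n}).
\]
Hence $|q(\pi/\mu_n)-q(2\pi/\mu_n)|\to2P_\infty/\pi$, and the bounded function $q$ has two distinct cluster values $q_1,q_2$ at $0^+$. The cone $T_{\gph F}(x,y)$ contains $(1,0,q_1)$, $(1,0,q_2)$ and some vector $(-1,0,q_3)$. If it were convex, it would contain $(0,0,q_i+q_3)$ for $i=1,2$. One of these vectors is nonzero, which is impossible for the graph of a Lipschitz function. \hfill$\Box$

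\section{Lipschitz families of convex functions}\label{s4}

If $S\subset\R^\ell$ is a nonempty bounded open convex set, we denote by $[g]_S$ the mean of $g$ over $S$. For $g\ge0$, $w\in S$ and $\lambda\in(0,1]$, a change of variables gives
\begin{equation}\label{homo}
\big[g((1-\lambda)w+\lambda\,\cdot\,)\big]_S\le\lambda^{-\ell}[g]_S.
\end{equation}
This has two consequences, with constants independent of the shape of $S$.

\begin{lemma}[from means to pointwise bounds]\label{mean}
Let $S$ and $S_n$ be nonempty bounded open convex subsets of $\R^\ell$.

\smallskip\noindent$\mathrm{(i)}$ Every affine map $\beta$ satisfies $\sup_S|\beta|\le(2^{\ell+1}+1)\,[\,|\beta|\,]_S$.

\smallskip\noindent$\mathrm{(ii)}$ Let $h_n:S_n\to\R$ be convex and bounded above by a common constant $M>0$. If their negative parts satisfy $[h_n^-]_{S_n}\to0$, then $\liminf_n\inf_{S_n}h_n\ge0$.
\end{lemma}

\noindent\textbf{Proof.} For (i), average the identity $\beta(w)=2\beta(\frac{w+v}2)-\beta(v)$ over $v\in S$ and use \eqref{homo}. For (ii), suppose that $h_n(w)\le-\gamma<0$ and set $\lambda=\gamma/(2\gamma+2M)$. By convexity, $h_n\le-\gamma/2$ on $(1-\lambda)w+\lambda S_n$. So $[h_n^-]_{S_n}\ge\lambda^\ell\gamma/2$. For fixed $\gamma$, this can happen for only finitely many $n$. \hfill$\Box$

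\medskip

Let $\Omega\subset\R^\ell$ be bounded, open and convex, and let $\varphi:\Omega\to\R$ be convex. At a point $z$ of differentiability of $\varphi$, define
\[
\psi_z(w):=\varphi(w)-\varphi(z)-\langle\nabla\varphi(z),w-z\rangle\ge0,\qquad S(z,s):=\{w\in\Omega:\psi_z(w)<s\}.
\]
The \emph{sections} $S(z,s)$ may be very eccentric, and need not shrink to $z$ as $s\to0$. We need a dominated convergence property for means over them. Covering by sections was developed by Caffarelli and Guti\'errez \cite{CG} under a doubling condition. The auxiliary lemma below adapts instead the overlap argument for Macbeath regions of Ewald, Larman and Rogers \cite{ELR}.

\begin{lemma}[means over sections]\label{cover}
Let $g_j\ge0$ be uniformly bounded measurable functions on $\Omega$ that tend to $0$ a.e. Then
\[
\lim_{j\to\infty}\ \sup_{0<s\le1}\,[g_j]_{S(z,s)}=0\qquad\text{for a.e. }z\in\Omega.
\]
\end{lemma}

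\noindent\textbf{Proof.} We may assume that $g_j\le1$ and, replacing $g_j$ by $\sup_{i\ge j}g_i$, that the sequence decreases. Since $\int g_j\to0$, it suffices to prove the following for $\varepsilon\in(0,1)$ and $0\le g\le1$: the set $Z$ of points $z$ such that $[g]_{S(z,s)}>\varepsilon$ for some $s\le1$ has outer measure at most $C(\varepsilon,\ell)\int g$.

For each $z\in Z$ choose such a section $S=S(z,s)$. Let $c$ be its centroid and put $D=S-S$. Minkowski's classical inclusion $c-S\subset\ell(S-c)$ gives $D\subset(\ell+1)(S-c)$. Set
\[
\theta=\frac{\varepsilon}{2\ell},\qquad\eta=\frac{\theta}{\ell+1},\qquad H=(1-\theta)S+\theta c.
\]
Then $H+\eta D\subset S$. Also $\Lm_\ell(S\setminus H)\le\frac\varepsilon2\Lm_\ell(S)$, so that
\begin{equation}\label{core}
\Lm_\ell(D)\le(\ell+1)^\ell\Lm_\ell(S)\le\frac{2(\ell+1)^\ell}{\varepsilon}\int_Hg.
\end{equation}
Select a disjoint family of these open sets $H$ by taking successive maximal subfamilies among those with $2^{-i-1}<s\le2^{-i}$, for $i=0,1,\dots$ The selected family is countable. For each $z'\in Z$, with associated objects $s',S',D',H'$, there is a selected $H$, associated with $S=S(z,s)$, such that $s'\le2s$ and $H\cap H'$ contains a point $m$.

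Let $v\in\eta D'$, so that $m\pm v\in S'$. The functions $\psi_z$ and $\psi_{z'}$ differ by an affine function. Hence
\[
\psi_z(m+v)+\psi_z(m-v)\le2\psi_z(m)+\psi_{z'}(m+v)+\psi_{z'}(m-v)<2s+2s'\le6s.
\]
Since $\psi_z$ is convex and nonnegative and vanishes at $z$, both points $z+(m\pm v-z)/6$ belong to $S$. Subtracting them gives $v\in3D$. Therefore
\[
z'\in m+D'\subset c+D+(3/\eta)D\subset c+(4/\eta)D.
\]
So the sets $c+(4/\eta)D$ of the selected family cover $Z$. Summing \eqref{core} over the disjoint sets $H$ completes the proof. \hfill$\Box$

\medskip

We now differentiate a family of convex functions along an entire face of one of them. Caravenna and Daneri \cite{CD} describe how Lebesgue measure disintegrates on such faces. We do not use their theorem, because we must also control points that approach a face from outside, at an arbitrary rate.

\begin{proposition}[differentiation along faces]\label{epi}
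Let $f:\R^d\times\Omega\to\R$ be Lipschitz, and convex in its second variable. For a.e. $x\in\R^d$ and a.e. $z\in\Omega$ the following holds. Let $\Lambda$ be the affine function tangent to $f(x,\cdot)$ at $z$, and let $\Phi:=\{w\in\Omega:f(x,w)=\Lambda(w)\}$. There is an affine map $b:\R^\ell\to\R^d$ such that, whenever $t_n\to0^+$ and $u_n\to u$, the functions
\[
h_n(w):=\frac{f(x+t_nu_n,w)-\Lambda(w)}{t_n}\qquad(w\in\Omega)
\]
have these two properties.

\smallskip\noindent$\mathrm{(i)}$ For each $w\in\Phi$ there are $w_n\to w$ with $h_n(w_n)\to\langle b(w),u\rangle$.

\smallskip\noindent$\mathrm{(ii)}$ If $w_n\to w\in\Omega$ and $\sup_nh_n(w_n)<\infty$, then $w\in\Phi$ and $\liminf_nh_n(w_n)\ge\langle b(w),u\rangle$.
\end{proposition}

\noindent\textbf{Proof.} Let $L$ be a Lipschitz constant of $f$. By the theorems of Rademacher and Fubini, for \emph{a.e.} $x$ the gradient $a(w):=\nabla_xf(x,w)$ exists for \emph{a.e.} $w$. Fix such an $x$. The measurable functions
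\[
r_t(w):=\sup_{0<|\xi|\le t}\frac{|f(x+\xi,w)-f(x,w)-\langle a(w),\xi\rangle|}{|\xi|}\le2L
\]
decrease \emph{a.e.} to $r_0:=0$ as $t\to0^+$. Choose uniformly bounded Lipschitz maps $a_j$ that converge to $a$ \emph{a.e.} Apply Lemma~\ref{cover} with $\varphi=f(x,\cdot)$. For \emph{a.e.} $z$, the sections $S_s:=S(z,s)$ satisfy
\begin{equation}\label{good}
\varepsilon(t):=\sup_{0<s\le1}[r_t]_{S_s}\underset{t\to0}{\longrightarrow}0,\qquad\sup_{0<s\le1}[\,|a-a_j|\,]_{S_s}\underset{j\to\infty}{\longrightarrow}0.
\end{equation}
Fix such a $z$ and write $\psi=f(x,\cdot)-\Lambda$. Note that $\Phi\subset S_s$ for all $s>0$. The convex functions $h_{t,u}:=(f(x+tu,\cdot)-\Lambda)/t$ satisfy
\begin{equation}\label{basic}
|h_{t,u}-\psi/t|\le L|u|\ \text{ everywhere},\qquad|h_{t,u}-\psi/t-\langle a,u\rangle|\le|u|\,r_{t|u|}\ \text{ \emph{a.e.}}
\end{equation}

\emph{Step 1: $a$ is almost affine on small sections.} We construct affine maps $b_s$, $0<s\le1$, such that
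\begin{equation}\label{aff}
\sup_{0<s\le1}\,\sup_{S_s}|b_s|<\infty,\qquad\kappa(s):=\sup_{0<s'\le s}[\,|b_s-a|\,]_{S_{s'}}\underset{s\to0}{\longrightarrow}0.
\end{equation}
Let $e$ be a vector of the canonical basis of $\R^d$ and put $h_\pm=h_{\sqrt s,\pm e}$. By \eqref{basic}, $|h_\pm|\le L+1$ on $S_s$, and
\[
[\,|h_\pm\mp\langle a,e\rangle|\,]_{S_{s'}}\le\sqrt s+\varepsilon(\sqrt s)\qquad\text{for all }s'\le s.
\]
In particular $[\,|h_++h_-|\,]_{S_s}\to0$. By Lemma~\ref{mean}(ii), $h_++h_-\ge-\gamma(s)$ on $S_s$, where $0\le\gamma(s)\le2L+2$ and $\gamma(s)\to0$. The concave function $-h_--\gamma(s)$ thus lies below the convex function $h_+$ on the open set $S_s$. By separation, there is an affine function $\beta$ with
\[
-h_--\gamma(s)\le\beta\le h_+\quad\text{on }S_s.
\]
It satisfies
\[
|\beta-\langle a,e\rangle|\le|h_+-\langle a,e\rangle|+|h_-+\langle a,e\rangle|+\gamma(s).
\]
Taking these functions $\beta$ as the coordinates of $b_s$ proves \eqref{aff}.

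For $s'\le s$, Lemma~\ref{mean}(i) gives
\[
\sup_{S_{s'}}|b_s-b_{s'}|\le(2^{\ell+1}+1)\big(\kappa(s)+\kappa(s')\big).
\]
So $b_s$ converges on $\Phi$ as $s\to0$, and hence on the affine hull of $\Phi$. Let $b$ be an affine extension of the limit to $\R^\ell$.

\smallskip
\emph{Step 2: points approaching the face.} We claim that
\begin{equation}\label{cont}
s_n\to0^+,\quad w_n\in S_{s_n},\quad w_n\to w\in\Phi\qquad\Longrightarrow\qquad b_{s_n}(w_n)\to b(w).
\end{equation}
For every $v\in S_{s_n}$,
\[
\tfrac12\big(b_{s_n}(w_n)-b_{s_n}(w)\big)=b_{s_n}\big(\tfrac{w_n+v}2\big)-b_{s_n}\big(\tfrac{w+v}2\big).
\]
Compare $b_{s_n}$ with $a_j$ on the right, average over $v$, and use \eqref{homo}. This gives
\[
|b_{s_n}(w_n)-b_{s_n}(w)|\le2^{\ell+2}\big(\kappa(s_n)+[\,|a-a_j|\,]_{S_{s_n}}\big)+\mathrm{Lip}(a_j)\,|w_n-w|.
\]
Let $n\to\infty$ and then $j\to\infty$. By \eqref{good}, we obtain \eqref{cont}.

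\smallskip
\emph{Step 3: proof of} (i). Take $s_n=t_n^2$. By \eqref{basic}, for large $n$,
\[
\eta_n:=[\,|h_n-\langle b_{s_n},u_n\rangle|\,]_{S_{s_n}}\le t_n+|u_n|\big(\varepsilon(t_n|u_n|)+\kappa(s_n)\big)\longrightarrow0.
\]
Choose $\lambda_n\to0^+$ with $\lambda_n^{-\ell}\eta_n\to0$. By \eqref{homo}, there is a point $w_n\in(1-\lambda_n)w+\lambda_nS_{s_n}\subset S_{s_n}$ such that
\[
|h_n(w_n)-\langle b_{s_n}(w_n),u_n\rangle|\le\lambda_n^{-\ell}\eta_n.
\]
Since $\Omega$ is bounded, $w_n\to w$. Now (i) follows from \eqref{cont}.

\smallskip
\emph{Step 4: proof of} (ii). By \eqref{basic}, there is $K>0$ with $\psi(w_n)<s_n:=Kt_n$ for all $n$. Thus $w_n\in S_{s_n}$ and $w\in\Phi$. The convex functions $h_n-\langle b_{s_n},u_n\rangle$ are uniformly bounded above on $S_{s_n}$. Since $\psi\ge0$, their negative parts have mean at most $|u_n|(\varepsilon(t_n|u_n|)+\kappa(s_n))$, which tends to $0$. Lemma~\ref{mean}(ii) yields
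\[
h_n(w_n)\ge\langle b_{s_n}(w_n),u_n\rangle-o(1),
\]
and we conclude by \eqref{cont}. \hfill$\Box$

\section{A Rademacher theorem for maps with prox-regular values}\label{s5}

We can now prove the main result. Both hypotheses are imposed only at the point considered.

\begin{theorem}[Rademacher theorem on the normal bundle]\label{main}
Let $F:\R^d\rightrightarrows\R^\ell$ have closed values. For a.e. $x\in\R^d$ there is a set $E_x\subset F(x)$ with
\begin{equation}\label{null}
\Hm^\ell\big(\{(y,p):\ y\in E_x,\ p\in N_{F(x)}(y)\}\big)=0
\end{equation}
and with the following property. If $y\in F(x)\setminus E_x$, $F$ is calm at $(x,y)$ and $F(x)$ is prox-regular at $y$, then $F$ is differentiable and proto-differentiable at $(x,y)$, and for some linear map $A:\R^d\to\R^\ell$,
\[
DF(x,y)(u)=Au+T_{F(x)}(y)\qquad\text{for all }u\in\R^d.
\]
\end{theorem}

\noindent\textbf{Proof.} \emph{Step 1: localization.} Let $c\in\mathbb Q^\ell$, let $r>0$ be rational and let $L\ge1$ be an integer. Put $\Omega=B(c,r)$ and $\Omega'=B(c,3r)$. Consider the set of all $x$ such that $F(x)\cap\Omega\ne\emptyset$ and
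\begin{align}
F(x')\cap\Omega'&\subset F(x)+L|x'-x|\,\B&&\text{if }|x'-x|\le1/L,\label{calm}\\
\langle p,y'-y\rangle&\le\frac{|p|}{8r}\,|y'-y|^2&&\text{if }y,y'\in F(x)\cap\Omega',\ p\in N_{F(x)}(y).\label{prox}
\end{align}
Divide this set into countably many pieces $X$ of diameter at most $1/L$. They need not be measurable. If $F$ is calm at $(x,y)$ and $F(x)$ is prox-regular at $y$, then $(x,y)\in X\times\Omega$ for one of these countably many pairs $(X,\Omega)$. So we may fix a pair with $X\neq\emptyset$ and consider only $x\in X$ and $y\in F(x)\cap\Omega$.

Let $x\in X$ and $z,z'\in\Omega$. Suppose that $y,y'\in F(x)$, and that $z-y\in N_{F(x)}(y)$ and $z'-y'\in N_{F(x)}(y')$ have norms less than $2r$. Then $y,y'\in\Omega'$. Adding two instances of \eqref{prox} gives
\[
|y'-y|^2-\langle z'-z,y'-y\rangle\le\tfrac12|y'-y|^2,\qquad\text{so}\qquad|y'-y|\le2|z'-z|.
\]
Since $\dist(z,F(x))<2r$ on $\Omega$, each $z\in\Omega$ has a unique nearest point $\pi_x(z)$ in $F(x)$, and $\pi_x$ is $2$-Lipschitz on $\Omega$. The same estimate with $z'=z$ shows that, for $z\in\Omega$ and $y\in F(x)\cap\Omega$,
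\begin{equation}\label{proj}
\pi_x(z)=y\quad\Longleftrightarrow\quad z-y\in N_{F(x)}(y).
\end{equation}

\emph{Step 2: a family of convex functions.} For $(x,w)\in X\times\Omega$ we use Asplund's convex function \cite{Asp}:
\[
f(x,w):=\tfrac12|w|^2-\tfrac12\dist(w,F(x))^2=\max_{y\in F(x)}\big\{\langle w,y\rangle-\tfrac12|y|^2\big\}.
\]
The maximum is attained exactly at $\pi_x(w)$. The function $f$ is convex and uniformly Lipschitz in $w$. By \eqref{calm}, applied to nearest points, it is $2rL$-Lipschitz in $x\in X$. McShane's formula $\sup_{x'\in X}\{f(x',w)-2rL|x-x'|\}$ extends it to a Lipschitz function on $\R^d\times\Omega$ which is still convex in $w$.

For \emph{a.e.} $x\in X$, property \eqref{dens} holds at $x$, and the conclusion of Proposition~\ref{epi} holds for all $z$ outside a null set $Z_x\subset\Omega$. Fix such an $x$ and a point $z\in\Omega\setminus Z_x$ with $y:=\pi_x(z)\in\Omega$. Steps 3 and 4 prove the conclusion of the theorem at $(x,y)$.

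Write $N=N_{F(x)}(y)$. In the notation of Proposition~\ref{epi}, and by \eqref{proj},
\[
\Lambda(w)=\langle w,y\rangle-\tfrac12|y|^2,\qquad\Phi=\Omega\cap(y+N).
\]
Call sequences $t_n\to0^+$, $u_n\to u$ \emph{admissible} if $x_n:=x+t_nu_n\in X$ for all $n$. By \eqref{dens}, admissible $(u_n)$ exist for every $(t_n)$ and every $u$. For admissible sequences,
\begin{equation}\label{hn}
h_n(w)=\max_{v\in G_n}\Big\{\langle w-y,v\rangle-\frac{t_n}2|v|^2\Big\},\qquad\text{where }G_n:=\frac{F(x_n)-y}{t_n}.
\end{equation}
In particular $h_n(y)\le0$. Proposition~\ref{epi}(ii) then gives $\langle b(y),u\rangle\le0$ for every $u$, so $b(y)=0$. Hence there is a linear map $A$ such that
\[
\langle b(w),u\rangle=\langle w-y,Au\rangle\qquad\text{for all }w,u.
\]

\emph{Step 3: for admissible sequences, $G_n\to Au+N^\circ$.} Suppose first that $v_n\in G_n$ and $v_n\to v$ along a subsequence. Let $p\in N$ be so small that $w:=y+p\in\Omega$, and take $w_n\to w$ as in Proposition~\ref{epi}(i). By \eqref{hn},
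\[
\langle w_n-y,v_n\rangle-\frac{t_n}2|v_n|^2\le h_n(w_n).
\]
In the limit, $\langle p,v\rangle\le\langle p,Au\rangle$. Thus $v\in Au+N^\circ$.

Conversely, let $v\in Au+N^\circ$, and let $v_n$ be a nearest point of $v$ in $G_n$. By \eqref{calm} at $x_n$, we have $\dist(0,G_n)\le L|u_n|$, so $(v_n)$ is bounded. Suppose that a subsequence converges to some $\bar v\ne v$. Along it, put $y_n=y+t_nv_n$. Then $y_n\to y$ and $v-v_n\in N_{F(x_n)}(y_n)$. Fix $\tau>0$ so small that $w:=y+\tau(v-\bar v)\in\Omega$, and set
\[
w_n:=y_n+\tau(v-v_n)\longrightarrow w.
\]
For large $n$, \eqref{proj} gives $\pi_{x_n}(w_n)=y_n$. So the maximum in \eqref{hn} at $w_n$ is attained at $v_n$, and
\[
h_n(w_n)\longrightarrow\tau\langle v-\bar v,\bar v\rangle.
\]
By Proposition~\ref{epi}(ii), $v-\bar v\in N$ and $\langle v-\bar v,\bar v\rangle\ge\langle v-\bar v,Au\rangle$. Therefore
\[
|v-\bar v|^2\le\langle v-\bar v,v-Au\rangle\le0,
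\]
a contradiction. Hence $v_n\to v$.

\smallskip
\emph{Step 4: the graphical derivative.} Taking $u_n=0$ in Step 3 gives $T_{F(x)}(y)=N^\circ$. Consider the closed convex cone $C:=\{(u,v):v-Au\in N^\circ\}$. By Step 3, for every $t_n\to0^+$, each point of $C$ is a limit of points of $t_n^{-1}(\gph F-(x,y))$.

Conversely, suppose that $y+t_nv_n\in F(x+t_nu_n')$ with $t_n\to0^+$ and $(u_n',v_n)\to(u,v)$. Choose admissible $u_n\to u$. For large $n$, \eqref{calm} at $x_n$ gives $\dist(v_n,G_n)\le L|u_n-u_n'|$, which tends to $0$. By Step 3, $(u,v)\in C$. Thus $t^{-1}(\gph F-(x,y))\to C$, which gives all three conclusions at $(x,y)$.

\smallskip
\emph{Step 5: the exceptional set.} Keep $x$ fixed. Let $y\in F(x)\cap\Omega$ be a point where the conclusion fails, and let $p\in N_{F(x)}(y)$. For a large integer $j$, the point $z=y+p/j$ lies in $\Omega$, and $\pi_x(z)=y$ by \eqref{proj}. The previous steps force $z\in Z_x$. So $(y,p)$ belongs to the image of $Z_x$ under one of the Lipschitz maps
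\[
z\longmapsto\big(\pi_x(z),\,j(z-\pi_x(z))\big),\qquad j=1,2,\dots
\]
These images are $\Hm^\ell$-null, and \eqref{null} follows. \hfill$\Box$

\medskip

The next statement describes the points of differentiability in more familiar terms.

\begin{corollary}[nearest points, maximizers and curvature measures]\label{cor}
Let $F:\R^d\rightrightarrows\R^\ell$ be calm at each point of its graph (for instance, locally Lipschitz), with closed values that are prox-regular at each of their points. Then for a.e. $x$, the map $F$ splits and is differentiable at $(x,y)$:

\smallskip\noindent$\mathrm{(i)}$ for every nearest point $y\in F(x)$ of $z$, for a.e. $z\in\R^\ell$;

\smallskip\noindent$\mathrm{(ii)}$ for every $y$ with $p\in N_{F(x)}(y)$, and in particular for every maximizer of $\langle p,\cdot\rangle$ over $F(x)$, for a.e. $p\in S^{\ell-1}$;

\smallskip\noindent$\mathrm{(iii)}$ for $\Hm^k$-a.e. $y$ with $\dim N_{F(x)}(y)\ge\ell-k$, for each $k\in\{0,\dots,\ell-1\}$;

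\smallskip\noindent$\mathrm{(iv)}$ for almost every $y$ with respect to the total variation of each curvature measure of $F(x)$, provided $F(x)$ has positive reach.
\end{corollary}

\noindent\textbf{Proof.} The images of the set in \eqref{null} under $(y,p)\mapsto y+p$ and $(y,p)\mapsto p$ are Lebesgue null, and the second image is a cone. This proves (i) and (ii). Assertion (iii) follows from Proposition~\ref{roger}, since $T_{F(x)}(y)$ is convex and $T_{F(x)}(y)\cap(-T_{F(x)}(y))=N_{F(x)}(y)^\perp$.

For (iv), let $K=F(x)$ have reach greater than $r_0>0$. Let $\pi$ be the continuous nearest point map on $U=K+r_0\B$. The curvature measures $C_0,\dots,C_\ell$ of $K$ are defined by Federer's local Steiner formula \cite[Theorem 5.6]{Fed}:
\[
\Lm_\ell\big(\{z\in K+r\B:\pi(z)\in Q\}\big)=\sum_{i=0}^\ell\alpha_{\ell-i}\,r^{\ell-i}\,C_i(Q).
\]
Here $0\le r\le r_0$, $Q$ is a bounded Borel set, and $\alpha_m$ is the volume of the unit ball of $\R^m$. By (i), there is a $\sigma$-compact set $U'$ of full measure in $U$ such that the conclusion holds on the $\sigma$-compact set $\pi(U')$. If $Q\subset K\setminus\pi(U')$, the left-hand side vanishes for all $r\le r_0$. Hence $C_i(Q)=0$ for all $i$. \hfill$\Box$

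\begin{remark}
(i). For convex values with nonempty interior, $T_{F(x)}(y)$ is a half-space at $\Hm^{\ell-1}$-\emph{a.e.} boundary point. So Corollary~\ref{cor}(iii) with $k=\ell-1$ gives \cite[Theorem 5.5]{DQ} for every locally Lipschitz map with such values, without isotropy or strict convexity.

\smallskip\noindent(ii). If $F(x)=\{g(x)\}$, the normal bundle is $\{g(x)\}\times\R^\ell$, so \eqref{null} forces $E_x=\emptyset$. We recover Stepanov's theorem: $g$ is differentiable at almost every point where its difference quotients stay bounded.

\smallskip\noindent(iii). Example~\ref{ex} shows that $E_x$ may have to be nonempty for every $x$. Proposition~\ref{sharp} shows that prox-regularity cannot be replaced by $C^{1,\alpha}$ smoothness of the values for any $\alpha<1$, even for Lipschitz maps $\R\rightrightarrows\R^2$. For the maps constructed there, Proposition~\ref{roger} gives differentiability at $\Hm^1$-almost every point of almost every value, while the conclusion of Corollary~\ref{cor}(i) fails for every $x$ and every $z\notin F(x)$.
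\end{remark}

\end{document}
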